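\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LSE}{\operatorname{LSE}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Inverse Reinforcement Learning with Outcomes\\ from a Different Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum-entropy inverse reinforcement learning (IRL), behavior determines the
reward only up to shaping. A second sample of states and outcomes, with no
actions recorded, removes this ambiguity if it was generated by the same policy.
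We ask what happens when that sample comes from a population with the same reward
but slightly different dynamics, so that its policy is unobserved and depends on
the unknown reward. We find a sharp threshold. For rewards in $[0,1]$ and
effective horizon $H$, the reward is identified whenever the two transition
kernels are known and within $(\sqrt2-o(1))H^{-3/2}$ in total variation. At
$(\sqrt2+o(1))H^{-3/2}$, two rewards that disagree completely at a state can
generate identical data. Identification can also fail when the dynamics agree and
the horizons differ by order $\sqrt H$. Up to a shift of $(1-o(1))H^{-3/2}$,
alternating planning with $Q$-evaluation recovers the reward at a geometric rate.
Ignoring the shift is safe, in the worst case, only below order $H^{-5/2}$.
\end{abstract}

\section{Introduction}

Records of what people chose and records of how they fared often come from
different sources. Inverse reinforcement learning (IRL) uses the first kind to
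infer a reward. In the maximum-entropy model \citep{ziebart2010}, equivalently
dynamic discrete choice with Gumbel shocks \citep{rust1987,hotz1993}, choices leave
one number per state undetermined \citep{ng1999,cao2021}. A normalization must
supply these numbers, and it affects predictions under new dynamics
\citep{kalouptsidi2021}.

Van der Laan, Kallus, and Bibaut \citep{genpqr} show that the second kind of
record can supply the normalization. Their method, Generalized
Policy-to-$Q$-to-Reward (GenPQR), recovers the reward $r$ from behavior and a
constraint $\sum_a\mu(a\mid s)r(s,a)=g(s)$, where $\mu$ is a known policy. An
auxiliary sample of states and outcomes gives $g(s)=\E[Y\mid S=s]$ without any
record of actions. If the auxiliary population follows the behavior policy $\pi$,
one can take $\mu=\pi$. Their motivating example is historical outcome data in
medicine.

A historical population, however, rarely faced exactly the present dynamics. If
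it valued the same things, it will have adapted its choices to its own
circumstances. Its policy $\mu$ is then missing from both samples. Nor can $\mu$
be computed from $\pi$ and the two transition kernels, because that is one of the
counterfactuals that require a normalization. The normalization now depends on
the reward that it is supposed to select. How different can the two populations
be before this circularity destroys identification?

\textbf{Our contributions.}
First, we answer this question, including the leading constant. For rewards in
$[0,R]$ and horizon $H=(1-\gamma)^{-1}$, the smallest total-variation shift at
which identification can fail is
\[
\frac{\sqrt2+o(1)}{R\,H^{3/2}}.
\]
At this threshold, the worst-case diameter of the identified set jumps from zero
to $R$. With $n$ states, the threshold has order $1/(RH\min\{n,\sqrt H\})$. The
main tool is an asymptotically sharp bound on the discounted sum of absolute
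advantages in an arbitrary MDP.

Second, we show that failure does not need specially designed changes to the
dynamics. It occurs for two populations walking on the same cycle whose horizons
differ by order $\sqrt H$.

Third, we give an algorithm that alternates GenPQR with planning in the auxiliary
environment. It converges globally for shifts up to a fraction $1/\sqrt2-o(1)$ of
the threshold, with a modular error bound. Its first iterate is the data-fusion
estimator of \citep{genpqr}, whose worst-case bias we show to be of order
$\eps H^{5/2}$ for small shifts $\eps$. Further iterations therefore increase the
tolerable shift by a factor of order $H$.

\subsection{Related Work}

\textbf{Normalizations and data fusion.}
The closest work is GenPQR \citep{genpqr}, which extends anchor-action recovery
\citep{hotz1993,geng2020}. Later work develops inference \citep{vdl2026} and reward
transfer \citep{hao2026}. The outcome-based normalization in
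\citep{genpqr,hao2026} assumes that both populations follow the same policy, which
is our case of zero shift. Recovering $\E[Y\mid S,A]$ from separate samples of
$(S,A)$ and $(S,Y)$ is also the ecological inference problem \citep{cross2002}. To
our knowledge, earlier work does not treat an auxiliary policy that is both
unobserved and adapted to different dynamics.

\textbf{Identification from several environments.}
Policies observed in two environments can identify a reward up to a constant
\citep{cao2021,rolland2022}, and the environments can be selected actively
\citep{villin2026}. These results need actions from each environment and dynamics
that are sufficiently different. With outcomes in place of the second policy,
identical dynamics are the favorable case.

\textbf{Self-consistent estimation.}
Our iteration resembles nested pseudo-likelihood \citep{am2002} and repeated
retraining in performative prediction, which contracts when the feedback is weak
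\citep{perdomo2020}. Asadi and Littman \citep{asadi2017} study the related fact
that Boltzmann averaging can produce several fixed points. Our task is to
determine the size of the feedback as a function of the horizon.

\textbf{Variation of martingales.}
The exponent $3/2$ is familiar from the total-variance bound of Azar, Munos, and
Kappen \citep{azar2013}. Mertens and Zamir \citep{mertens1977} determined the
maximal $L^1$ variation of a bounded martingale, and Neyman \citep{neyman2013}
bounds such variation using entropy and Pinsker's inequality. We use that idea
with a concave potential, in the manner of Burkholder \citep{burkholder1984}, to
obtain the sharp constant for discounted advantages.

\section{Problem Setup}

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a finite action set.
Fix $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$. Rewards and values are bounded
and measurable, and $\|\cdot\|$ is the supremum norm. For a policy $\eta$ and a
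kernel $P$, write
\[
\eta f(s)=\sum_a\eta(a\mid s)f(s,a),\qquad
Ph(s,a)=\int h(s')P(ds'\mid s,a),\qquad
G_\eta=(I-\gamma\eta P)^{-1}.
\]
We write $G'_\eta$ for the same operator under a second kernel $P'$. Both
operators are positive and have norm $H$. The unregularized \emph{advantage} of
$\eta$ for reward $k$ under $P$ is $k+\gamma P\phi-\phi$, where
$\phi=G_\eta\eta k$. We use the convention $\TV(p,q)=\frac12\|p-q\|_1$.

\textbf{Soft-optimal behavior.}
Let $\LSE f(s)=\log\sum_ae^{f(s,a)}$. The soft value of a reward $r$ is the unique
bounded solution of $V=\LSE(r+\gamma PV)$, and its soft-optimal policy is
$\exp(r+\gamma PV-V)$. Hence a policy $\pi$ is soft-optimal for $r$ under $P$
exactly when
\begin{equation}\label{eq:soft}
r=\log\pi+V-\gamma PV\qquad\text{for some bounded }V.
\end{equation}
Two rewards therefore induce the same policy exactly when their difference is a
shaping term $h-\gamma Ph$.

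\textbf{Two populations.}
Both populations have reward $r^\star$, with values in $[0,R]$. The \emph{behavior
population} faces $P$ and follows the soft-optimal policy $\pi$. Its sample of
$(S,A,S')$ identifies $P$ and $u^\star=\log\pi$. The \emph{outcome population}
faces $P'$. Let $\mu_r$ be the soft-optimal policy for $r$ under $P'$. This
population follows $\mu^\star=\mu_{r^\star}$, and we see only $(S,Y)$, where
$\E[Y\mid S,A]=r^\star(S,A)$. Its sample identifies $g=g_{r^\star}$, where
\[
g_r:=\mu_r r.
\]
We regard $P$, $\pi$, and $g$ as identified at every state. The distributions from
which states are sampled are exogenous and carry no information about the reward.
Except in Section~\ref{sec:ignore}, the kernel $P'$ is known. The \emph{shift} is
\[
\eps:=\sup_{s,a}\TV\{P(\cdot\mid s,a),P'(\cdot\mid s,a)\}.
\]
The identity $G_\eta=G'_\eta+\gamma G_\eta\eta(P-P')G'_\eta$ gives
\begin{equation}\label{eq:resolvent}
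\|G_\eta f\|\le(1+2\eps H)\|G'_\eta f\|.
\end{equation}

\textbf{Main problem:} Recover $r^\star$ from the system
\begin{equation}\label{eq:main}
r=u^\star+V-\gamma PV\ \text{ for some }V,\qquad \mu_r r=g.
\end{equation}
When $\eps=0$, every candidate has $\mu_r=\pi$, and \eqref{eq:main} is the linear
problem solved by GenPQR. Otherwise it is generally nonlinear.

Call two rewards \emph{equivalent} if they induce the same $\pi$ and the same $g$.
If $Y\in\{0,R\}$, equivalent rewards give exactly the same distribution for both
samples. The \emph{critical shift} $\eps^\star(H,n)$ is the infimum of $\eps$ over
all pairs $(P,P')$ on at most $n$ states that admit two distinct equivalent rewards
with values in $[0,R]$. Setting $n=\infty$ places no restriction on $\mathcal S$.
Throughout, $R>0$ is fixed in asymptotic statements.

\section{From point to partial identification}

Suppose a candidate reward differs from the truth by $h-\gamma Ph$. Under $P'$,
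this is a shaping term plus a perturbation of size at most $2\eps\|h\|$. The
perturbation changes the outcome population's policy, and the change in policy can
hide the effect of $h$ on mean outcomes. Two applications of Bellman contraction
rule this out only for $\eps$ of order $H^{-2}$ or smaller. The next two lemmas give
the exact strength of this feedback. Proofs are in the appendices.

\subsection{Two soft-optimal policies differ by one advantage function}

The first step removes the nonlinearity without approximation.

\begin{lemma}[Exact linearization]\label{lem:mix}
Suppose $r_1-r_2=h-\gamma Ph$. Put $\mu_i=\mu_{r_i}$,
$\ell=\log(\mu_1/\mu_2)$, and $k=\gamma(P'-P)h$. There is a function
$\alpha:\mathcal S\to[0,1]$ such that, for $\eta=\alpha\mu_1+(1-\alpha)\mu_2$, the
function $\ell$ is the advantage of $\eta$ for reward $k$ under $P'$, and
\[
\TV(\mu_1,\mu_2)\le\tfrac12\,\eta|\ell|\qquad\text{at every state}.
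\]
\end{lemma}

\subsection{A sharp bound on accumulated advantages}

A single advantage can have order $H$, but advantages cannot stay that large along
a trajectory. Define
\[
\Lambda:=\min\left\{\frac{H^{3/2}}{\sqrt2-H^{-1/2}},\ 2|\mathcal S|H\right\}.
\]

\begin{lemma}[Accumulated absolute advantage]\label{lem:adv}
In any MDP, the advantage $A$ of a policy $\eta$ for a reward $k$ satisfies
\[
\bigl\|G_\eta\,\eta|A|\bigr\|
=\sup_s\E_\eta\Bigl[\sum_{t\ge0}\gamma^t|A(S_t,A_t)|\Bigm|S_0=s\Bigr]
\le\Lambda\|k\|.
\]
\end{lemma}

The leading term $H^{3/2}/\sqrt2$ cannot be improved. It is attained
asymptotically by a simple random walk whose reward is the sign of its position
(Appendix~\ref{app:threshold}).

\subsection{The critical shift}

\begin{theorem}[Identification and stability]\label{thm:id}
Suppose $\kappa_{\mathrm{id}}:=R\eps(1+2\eps H)\Lambda<1$. Any two rewards
$r_1,r_2$ with values in $[0,R]$ that induce the same behavior policy satisfy
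\[
\|r_1-r_2\|\le\frac{2H}{1-\kappa_{\mathrm{id}}}\,\|g_{r_1}-g_{r_2}\|.
\]
In particular, $r^\star$ is the only solution of \eqref{eq:main} with values in
$[0,R]$.
\end{theorem}

The theorem is global, needs no mixing assumption, and does not depend on the
number of actions. For $R=1$, it permits $\eps=0.023$ at $\gamma=0.9$ and
$\eps=0.001$ at $\gamma=0.99$. Our main result is that its condition is sharp.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
As $H\to\infty$,
\[
\eps^\star(H,\infty)=\frac{\sqrt2+o(1)}{R\,H^{3/2}}.
\]
Moreover, if $\min\{n,\sqrt H\}$ exceeds a constant depending only on $R$, then
\[
\frac14\le R\,H\min\{n,\sqrt H\}\;\eps^\star(H,n)\le30.
\]
Both upper bounds hold by way of finite examples with two actions in which two
equivalent rewards take the values $(0,R)$ and $(R,0)$ at one state.
\end{theorem}

\textbf{Proof sketch.}
The lower bounds follow from Theorem~\ref{thm:id}. For the upper bounds, take two
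copies of the extremal random walk, with rare resets to their origins. The shift
makes the destination of a reset depend on the sign of the current position.
Raising the potential of one origin relative to the other then gives the outcome
population a reason to drift. The drift changes its mean outcome by exactly the
amount that conceals the change in potential.

\textbf{Discussion.}
In the example attaining the constant $\sqrt2$, all policies are within $O(1/H)$ of
uniform. Thus the failure is not caused by rarely chosen actions, and the two
populations behave almost identically. If the outcome population has a known
temperature $\tau$, rescaling replaces $R$ by $R/\tau$ in the threshold, since
behavior enters only through its shaping class. Outcomes from a less noisy
population therefore tolerate less shift.

\subsection{Different horizons suffice for nonidentification}

Suppose the populations share $P$ but the outcome population has discount
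$\gamma'<\gamma$. By \eqref{eq:soft}, it acts as it would with discount $\gamma$
under $P'=(\gamma'/\gamma)P+(1-\gamma'/\gamma)\delta_{s_0}$, for any fixed state
$s_0$. Theorem~\ref{thm:id} therefore gives identification when the horizons differ
by at most $(\sqrt2-o(1))\sqrt H/R$. This order is also sharp.

\begin{theorem}[A difference in patience]\label{thm:horizon}
There are absolute constants $C,c>0$ such that the following holds for all large
$H$. Let $\gamma'=\gamma-C/(RH^{3/2})$, so that the horizons differ by
$(C+o(1))\sqrt H/R$. On a cycle of about $\sqrt H$ states, where the two actions
move one step left or right, there are equivalent rewards $r_+,r_-$ with values in
$[0,R]$ and $\|r_+-r_-\|\ge cR$.
\end{theorem}

\section{A generic algorithm}

Given $\mu$, GenPQR recovers the reward. Given the reward, planning under $P'$
recovers $\mu$. Algorithm~\ref{alg:main} alternates these steps. Each step may use
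any method for the corresponding Bellman equation.

\begin{algorithm}[ht]
\caption{\textsc{Iterated GenPQR}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Behavior sample, outcome sample, kernel $P'$, discount $\gamma$, rounds $J$
\STATE Fit $\hat u\approx\log\pi$ by classification and
$\hat g\approx\E[Y\mid S]$ by regression
\STATE Set $\hat r_0\gets\hat u$
\FOR{$j=1,\dots,J$}
\STATE \textbf{Plan:} fit
$\widetilde Q_j\approx\hat r_{j-1}+\gamma P'\LSE\widetilde Q_j$ and set
$\mu_j\gets\exp(\widetilde Q_j-\LSE\widetilde Q_j)$
\STATE \textbf{Evaluate:} fit
$\hat Q_j\approx\hat u-\hat g+\gamma P\mu_j\hat Q_j$
\STATE \textbf{Normalize:} $\hat r_j\gets\hat Q_j-\mu_j\hat Q_j+\hat g$
\ENDFOR
\ENSURE $\hat r_J$
\end{algorithmic}
\end{algorithm}

\textbf{Comparison to GenPQR.}
The evaluation and normalization steps are those of \citep{genpqr}. By
\eqref{eq:soft} with $V=0$, the reward $\hat u=\log\hat\pi$ induces $\hat\pi$ under
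every kernel. With exact planning we thus have $\mu_1=\hat\pi$, and $\hat r_1$ is
their data-fusion estimator. Later rounds correct it for the shift.

\section{Theoretical Guarantees}

\subsection{A modular deterministic bound}

The iterates need not stay in $[0,R]$, and each is evaluated under its own policy
rather than the mixture of Lemma~\ref{lem:mix}. We therefore use a second
sensitivity bound, which costs a factor of $\sqrt2$.

\begin{lemma}[Sensitivity of soft-optimal policies]\label{lem:kl}
For bounded $r$ and $k$, the policy $\mu=\mu_{r+k}$ satisfies
\[
\|G'_{\mu}\KL(\mu\,\|\,\mu_r)\|\le\tfrac12H^2\|k\|^2,
\qquad
\|G'_{\mu}\TV(\mu,\mu_r)\|\le\tfrac12H^{3/2}\|k\|.
\]
\end{lemma}

\begin{assumption}[Accuracy of the components]\label{ass:err}
We have $\|\hat u-u^\star\|\le\xi_u$ and $\|\hat g-g\|\le\xi_g$. In every round, the
fitted functions are bounded, and the two sides of the planning and evaluation
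equations differ in supremum norm by at most $\xi_{\mathrm{plan}}$ and $\xi_Q$,
respectively. Put $\xi=\xi_u+\xi_g+\xi_{\mathrm{plan}}+\xi_Q$.
\end{assumption}

\begin{theorem}[Reward recovery under shift]\label{thm:alg}
Let $\Gamma=\frac R2(1+2\eps H)H^{3/2}$ and suppose $\kappa:=2\eps\Gamma<1$. Under
Assumption~\ref{ass:err},
\[
\|\hat r_J-r^\star\|\le
2\kappa^JH(R+\log|\mathcal A|)
+\left\{1+\frac{2(H+\Gamma)}{1-\kappa}\right\}\xi.
\]
\end{theorem}

When $\kappa$ is bounded away from one, logarithmically many rounds make the first
term negligible. The bound is deterministic, so the rounds may reuse the same data.
Error in an estimate of $P'$ enters through $\xi_{\mathrm{plan}}$.

\subsection{The cost of ignoring the shift}\label{sec:ignore}

Let $r^{\mathrm{fus}}$ be the reward that induces $\pi$ and satisfies
$\pi r^{\mathrm{fus}}=g$. It equals $\hat r_1$ when all steps are exact, and
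computing it does not require $P'$.

\begin{theorem}[Bias of uncorrected fusion]\label{thm:bias}
Let $H$ be large and $0<\eps\le H^{-2}$. Over two-action problems with shift at most
$\eps$,
\[
\sup\|r^{\mathrm{fus}}-r^\star\|\asymp\eps H^{5/2}.
\]
If $P'$ is unknown and $\eps\le cH^{-5/2}$, then every estimator based on
$(P,\pi,g)$ has worst-case error at least $c'\eps H^{5/2}$. All constants are
positive and depend only on $R$.
\end{theorem}

\textbf{Discussion.}
Without knowledge of $P'$, the estimator of \citep{genpqr} has the best possible
order of bias for small shifts. With knowledge of $P'$, there are three worst-case
regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Shift & Uncorrected fusion & Using $P'$\\
\midrule
$\eps\ll H^{-5/2}$ & vanishing bias & exact recovery\\
$H^{-5/2}\ll\eps\ll H^{-3/2}$ & diverging bias & exact recovery\\
$\eps\ge(\sqrt2+o(1))/(RH^{3/2})$ & diverging bias & not identified\\
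\bottomrule
\end{tabular}
\end{center}
Particular environments may tolerate much larger shifts. We have not proved that
Algorithm~\ref{alg:main} converges when $R\eps H^{3/2}$ lies between $1$ and
$\sqrt2$, and its error bound uses supremum norms, which are more demanding than
the $L^2$ norms of \citep{genpqr}. We report no experiments.

\medskip\noindent\textbf{Conclusion.}
Outcomes can normalize a reward even when the policy that produced them is
unobserved and adapted to another environment. In the worst case, this remains
possible up to a shift of $(\sqrt2+o(1))/(RH^{3/2})$ and no further.

\section*{Lay summary}
To learn what people value, one can combine a record of their choices with a
separate record of outcomes. The second record often describes an earlier group
whose circumstances, and therefore choices, were a little different. We determine
how large that difference can be before the two records stop giving a unique
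answer. The allowance shrinks quickly as people plan further ahead. We also give a
procedure that corrects for the difference over most of the allowed range.

\appendix

\section{Identification}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Let $V_i$ be the soft value of $r_i$ under $P'$ and put $\phi=V_1-V_2-h$. Since
$r_1-r_2=k+h-\gamma P'h$, equation \eqref{eq:soft} gives
$\ell=k+\gamma P'\phi-\phi$. At each state, set
\[
\alpha=\frac{\KL(\mu_2\|\mu_1)}{\KL(\mu_1\|\mu_2)+\KL(\mu_2\|\mu_1)},
\]
with $\alpha=1/2$ if the policies agree there. Then $\eta\ell=0$, so
$\phi=G'_\eta\eta k$ and $\ell$ is the stated advantage.

We use the logarithmic-mean inequality $\frac{x+y}2|\log(x/y)|\ge|x-y|$. If
$\alpha\ge1/2$, then $\eta\ge(\mu_1+\mu_2)/2$ on $\{\ell>0\}$, so
$\eta\ell_+\ge\sum_a(\mu_1-\mu_2)_+=\TV(\mu_1,\mu_2)$. If $\alpha\le1/2$, the same
argument on $\{\ell<0\}$ gives $\eta\ell_-\ge\TV(\mu_1,\mu_2)$. Finally,
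$\eta\ell=0$ implies $\eta\ell_+=\eta\ell_-=\frac12\eta|\ell|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adv}}
\begin{proof}
By homogeneity, assume $\|k\|\le1$. Put
\[
v=(1-\gamma)G_\eta\eta k,\qquad q=(1-\gamma)k+\gamma Pv,\qquad m=\eta|q-v|.
\]
Then $v$ and $q$ take values in $[-1,1]$, $v=\eta q$, and $\eta|A|=Hm$. Define
\[
f(y)=y-y\log y\quad(0\le y\le2),\qquad F(x)=f(1-|x|)\quad(|x|\le1),
\]
with $f(0)=0$. We have $0\le F\le1$. Since $f'(1)=0$, the function $F$ is twice
differentiable on $(-1,1)$, with $F''(x)=-1/(1-|x|)$.

\emph{Step 1: the choice of action.}
Fix a state and put $y=1-|v|$. We claim that
\begin{equation}\label{eq:step1}
F(v)-\eta F(q)\ge\frac{m^2}{2y}.
\end{equation}
If $y=0$, then $q=v$ almost surely under $\eta$, and we read both sides as zero.
Otherwise, by symmetry, assume $v\ge0$. The function $F(x)-f(1-x)$ is concave,
because its second derivative is $1/(1-x)-1/(1-|x|)\le0$. Let
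$\tilde\eta(a)=\eta(a)\{1-q(a)\}/y$, which is a probability distribution. Jensen's
and Pinsker's inequalities give
\[
F(v)-\eta F(q)\ge f(y)-\eta f(1-q)=y\,\KL(\tilde\eta\|\eta)
\ge\frac y2\|\tilde\eta-\eta\|_1^2=\frac{m^2}{2y}.
\]

\emph{Step 2: discounting.}
Fix a state--action pair and put $x=1-|q|$ and $z=1-|Pv|$, so that
$\gamma z\le x\le1$. If $x>0$, the tangent to $f$ at $x$ gives
$f(z)\le x-z\log x$. Hence
\[
\gamma f(z)\le\gamma x-x\log x=f(x)-(1-\gamma)x.
\]
The inequality $\gamma f(z)\le f(x)-(1-\gamma)x$ also holds if $x=0$, since then
$z=0$. As $PF(v)\le F(Pv)$, we obtain
\begin{equation}\label{eq:step2}
F(q)-\gamma PF(v)\ge(1-|q|)/H.
\end{equation}

\emph{Step 3: summation.}
Average \eqref{eq:step2} over $\eta$, use $\eta(1-|q|)\ge y-m$, and add
\eqref{eq:step1}:
\[
(I-\gamma\eta P)F(v)\ge\frac{m^2}{2y}+\frac yH-\frac mH
\ge\Bigl(\sqrt{2/H}-1/H\Bigr)m.
\]
Applying $G_\eta$ and using $F\le1$ gives
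$G_\eta m\le\sqrt H/(\sqrt2-H^{-1/2})$. This is the first bound.

For finite $\mathcal S$, fix $s_0$ and let $F_0(x)=2-|x-v(s_0)|$. This function is
concave and takes values in $[0,2]$ on $[-1,1]$. Therefore
\[
F_0(q)\ge(1-\gamma)F_0(k)+\gamma PF_0(v)\ge\gamma PF_0(v).
\]
Also, $F_0(v)-\eta F_0(q)$ is nonnegative everywhere and equals $m(s_0)$ at $s_0$.
Thus $G_\eta(m\mathbf 1_{\{s_0\}})\le F_0(v)\le2$. Summing over $s_0$ gives
$G_\eta m\le2|\mathcal S|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
\begin{proof}
Write $r_1-r_2=h-\gamma Ph$ and use the notation of Lemma~\ref{lem:mix}. Then
$\|k\|\le2\eps\|h\|$ and
\[
g_{r_1}-g_{r_2}
=\eta(r_1-r_2)+(\mu_1-\mu_2)\{(1-\alpha)r_1+\alpha r_2\}.
\]
The first term equals $(I-\gamma\eta P)h$. The function in braces takes values in
$[0,R]$, so the second term is at most
$R\,\TV(\mu_1,\mu_2)\le\frac R2\eta|\ell|$ in absolute value. Apply $G_\eta$, then
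\eqref{eq:resolvent}, then Lemma~\ref{lem:adv} under $P'$:
\[
\|h\|\le H\|g_{r_1}-g_{r_2}\|+\tfrac R2(1+2\eps H)\Lambda\|k\|
\le H\|g_{r_1}-g_{r_2}\|+\kappa_{\mathrm{id}}\|h\|.
\]
Rearrange and use $\|r_1-r_2\|\le2\|h\|$.
\end{proof}

\section{Nonidentification}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:threshold}
\begin{proof}
Theorem~\ref{thm:id} gives $\eps^\star(H,\infty)\ge(\sqrt2-o(1))/(RH^{3/2})$. Put
$N=\min\{n,\sqrt H\}$, so that $\Lambda\le3HN$ on at most $n$ states. If $RN\ge2$
and $\eps\le1/(4RHN)$, then $\kappa_{\mathrm{id}}\le15/16$. This proves both lower
bounds. One construction gives both upper bounds.

\emph{Step 1: the environment.}
Take an integer $L\ge2$, a slope $b\in(0,R/2)$, and
$0<\eps\le\bar\eps<1/2$. The actions are $a=\pm1$. On $X=\{-L,\dots,L\}$, define
\[
\iota(x)=\mathbf 1\{|x|<L\},\qquad x\oplus a=x+a\,\iota(x),
\]
and define operators $U,D$ by $f(x\oplus a)=Uf(x)+a\,Df(x)$. Thus $U$ is the simple
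random walk absorbed at $\pm L$.

The states are the pairs $(j,x)\in\{\pm1\}\times X$ and one further state $*$.
Write $o_j=(j,0)$ and set
\begin{align*}
P(\cdot\mid j,x,a)&=(1-2\bar\eps)\,\delta_{(j,x\oplus a)}
+\bar\eps\,(\delta_{o_1}+\delta_{o_{-1}}),\\
P'(\cdot\mid j,x,a)&=P(\cdot\mid j,x,a)
+\eps\,j\sgn(x)\,(\delta_{o_1}-\delta_{o_{-1}}).
\end{align*}
Under both kernels, action $a$ leads from $*$ to $o_a$. The shift is $\eps$.

Put $\beta=\gamma(1-2\bar\eps)$ and $G_\beta=(I-\beta U)^{-1}$. Define functions on
$X$ by
\[
\phi=R\eps\,G_\beta\sgn,\qquad\theta=\beta D\phi,\qquad
h=\beta b\,G_\beta\tanh\theta.
\]
Note that $\phi(0)=0$ and $\theta(\pm L)=h(\pm L)=0$. Extend $\phi$ and $h$ by
$\phi(j,x)=j\phi(x)$, $h(j,x)=jh(x)$, and $h(*)=0$. The resets under $P$ average
these functions to zero, so at $(j,x,a)$,
\begin{equation}\label{eq:odd}
\phi-\gamma P\phi=j(R\eps\sgn x-a\theta),\qquad
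h-\gamma Ph=j\beta(b\tanh\theta-a\,Dh).
\end{equation}
Let $r_\pm=\bar r\pm(h-\gamma Ph)$, where $\bar r(*,a)=R/2$ and
\[
\bar r(j,x,a)=\tfrac R2-\log\cosh\theta(x)+(1-\beta)bx-\beta b\,a\,\iota(x).
\]
These rewards differ by shaping under $P$, so they induce the same $\pi$.

\emph{Step 2: equal mean outcomes.}
Suppose for now that
\begin{equation}\label{eq:close}
\gamma h(0)=R/2.
\end{equation}
Then $\gamma(P'-P)(h+\phi)=jR\eps\sgn x$ at $(j,x,a)$. On the states $(j,x)$, define
\[
\mu_\pm(a\mid j,x)=\frac{e^{\pm aj\theta(x)}}{2\cosh\theta(x)},\qquad
V_\pm=H(\tfrac R2+\log2)+bx\pm(h+\phi).
\]
The function $bx$ vanishes at both origins. Hence \eqref{eq:odd} gives
\[
V_\pm-\gamma P'V_\pm
=\tfrac R2+\log2+(1-\beta)bx-\beta ba\iota\pm(h-\gamma Ph-aj\theta)
=r_\pm-\log\mu_\pm.
\]
These states form a closed set, so by \eqref{eq:soft}, $\mu_\pm$ and $V_\pm$ are the
soft-optimal policy and soft value of $r_\pm$ there. The mean action under
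$\mu_\pm$ is $\pm j\tanh\theta$, and $\iota\tanh\theta=\tanh\theta$. Therefore
\[
\mu_\pm r_\pm=\tfrac R2-\log\cosh\theta+(1-\beta)bx
\mp j\beta b\tanh\theta\pm j\beta b\tanh\theta-\beta\,Dh\,\tanh\theta,
\]
which is the same for both signs.

At $*$, we have $r_\pm(*,a)=\frac R2(1\mp a)$, so the two rewards take the values
$(0,R)$ and $(R,0)$. The sum $r_\pm(*,a)+\gamma V_\pm(o_a)$ does not depend on $a$.
Both policies are thus uniform at $*$, and both mean outcomes equal $R/2$. Hence
$r_+$ and $r_-$ are equivalent.

\emph{Step 3: explicit formulas.}
Define $\omega>0$ by $\cosh\omega=1/\beta$. The function $\phi$ is odd in $x$, and
substitution verifies that
\begin{align*}
\phi(x)&=\frac{R\eps}{1-\beta}
\Bigl\{1-\frac{\sinh(\omega(L-x))}{\sinh(\omega L)}\Bigr\}&&(0\le x\le L),\\
\theta(x)&=\frac{\beta R\eps}{1-\beta}\,
\frac{\sinh\omega\,\cosh(\omega(L-|x|))}{\sinh(\omega L)}&&(0<|x|<L),\\
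G_\beta(0,x)&=\frac{\sinh(\omega(L-|x|))}{\beta\sinh\omega\,\cosh(\omega L)}
&&(|x|<L).
\end{align*}
Together with $\theta(0)=\beta\phi(1)$, these give
\begin{equation}\label{eq:theta}
0\le\theta\le\frac{R\eps}{1-\beta}\sinh\omega\,\coth(\omega L).
\end{equation}
Dropping the term $x=0$ yields $G_\beta\theta(0)\ge R\eps S_L/(1-\beta)$, where
\[
S_L=2\sum_{i=1}^{L-1}\frac{\sinh(2\omega i)}{\sinh(2\omega L)}
=\frac{\sinh(\omega(L-1))}{\sinh\omega\,\cosh(\omega L)}.
\]
Since $\tanh t\ge t-t^3/3$ for $t\ge0$, whenever $\|\theta\|\le1$ we obtain
\begin{equation}\label{eq:gain}
\gamma h(0)\ge\gamma\beta b\Bigl(1-\frac{\|\theta\|^2}3\Bigr)
\frac{R\eps}{1-\beta}\,S_L.
\end{equation}

Next we bound the rewards. On $X$, we have
$\beta(U-I)h=(1-\beta)h-\beta b\tanh\theta$, and each term on the right has norm at
most $\beta b\|\theta\|$. The second differences of $h$ are therefore at most
$4b\|\theta\|$ in absolute value. Its $2L$ first differences sum to zero, so
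$\|Dh\|\le8Lb\|\theta\|$. At every state other than $*$,
\begin{equation}\label{eq:range}
|r_\pm-R/2|\le b+(1-\beta)bL+\tfrac12\|\theta\|^2+(8L+1)b\|\theta\|.
\end{equation}

\emph{Step 4: parameters.}
With $L,b,\bar\eps$ fixed, $h(0)$ is continuous in $\eps$ and vanishes at zero. It
therefore suffices to check two conditions. If the right side of \eqref{eq:gain}
exceeds $R/2$ at $\eps=\bar\eps$, then \eqref{eq:close} holds for some
$\eps\in(0,\bar\eps]$. If the right side of \eqref{eq:range} is at most $R/2$ for
all such $\eps$, then the rewards take values in $[0,R]$.

For the sharp constant, fix $C>\sqrt2$. Choose $b<R/2$ and $K$ with
$bC\tanh(\sqrt2K)/\sqrt2>R/2$. Set $L=\lceil K\sqrt H\rceil$ and
$\bar\eps=C/(RH^{3/2})$. As $H\to\infty$,
\[
(1-\beta)H\to1,\qquad\omega\sim\sqrt{2/H},\qquad
S_L\sim\sqrt{H/2}\,\tanh(\sqrt2K),
\]
and \eqref{eq:theta} gives $\|\theta\|=O(1/H)$. At $\eps=\bar\eps$, the right side of
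\eqref{eq:gain} tends to $bC\tanh(\sqrt2K)/\sqrt2>R/2$. The right side of
\eqref{eq:range} tends to $b<R/2$, uniformly in $\eps\le\bar\eps$. Since
$C>\sqrt2$ was arbitrary, the first claim follows.

For $n$ states, set $L=\lfloor(N-3)/4\rfloor$, $b=R/4$, and $\bar\eps=7/(RHL)$.
There are $4L+3\le n$ states. As $N\to\infty$, uniformly in $H\ge N^2$, we have
$(1-\beta)H\to1$ and eventually $\omega L\le1$. Consequently,
$\|\theta\|=O(L^{-2})$, $(1-\beta)L\to0$, and $S_L\ge(L-1)/\cosh1\ge L/3$. At
$\eps=\bar\eps$, the right side of \eqref{eq:gain} is at least $7R/12-o(1)$. The
right side of \eqref{eq:range} tends to $R/4$. Finally, $\bar\eps\le30/(RHN)$ for
large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}
\begin{proof}
Take an odd integer $N\sim\sqrt H$. On $\mathbb Z/N\mathbb Z$, action $a=\pm1$ leads
from $s$ to $s+a$. Write $f(s+a)=Uf(s)+a\,Df(s)$, and put
\[
\Delta=\gamma-\gamma',\quad\omega=2\pi/N,\quad x=\omega s,\quad
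\lambda_i=(1-\gamma\cos i\omega)(1-\gamma'\cos i\omega),\quad
\nu=\lambda_1/\lambda_3.
\]
Below, $H\to\infty$ with $C,R$ fixed, and implied constants are absolute. We have
$H^2\lambda_i\to(1+2\pi^2i^2)^2$, so $\nu<1/18$ for large $H$. Define
\[
w=\cos x-\nu\cos3x,\qquad\theta=Dw,\qquad
h=-\Delta^{-1}(I-\gamma'U)w,\qquad v=h+Uw.
\]
Then $\gamma'v-\gamma h=w$, which implies
\begin{equation}\label{eq:cycle}
a\theta(s)+v(s)-\gamma'v(s+a)=h(s)-\gamma h(s+a).
\end{equation}
For a function $\psi$ to be chosen, let
\[
r_\pm(s,a)=\tfrac R2-\log\cosh\theta(s)+\psi(s)-\gamma'\psi(s+a)
\pm\{h(s)-\gamma h(s+a)\}.
\]
These rewards induce the same policy at discount $\gamma$. By \eqref{eq:cycle} and
\eqref{eq:soft}, their policies at discount $\gamma'$ are
$e^{\pm a\theta}/(2\cosh\theta)$, with soft values $\psi\pm v$ plus a constant.
Their mean outcomes therefore agree exactly when
\begin{equation}\label{eq:psi}
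\gamma'\tanh\theta\cdot D\psi=(I-\gamma U)h.
\end{equation}

Put $\nu'=\nu\sin3\omega/\sin\omega\in(0,1/6)$ and
$B(x)=1-\nu'(3-4\sin^2x)\ge1/2$. Since $\cos ix$ is an eigenfunction of $U$ with
eigenvalue $\cos i\omega$, direct calculation gives
\[
(I-\gamma U)h=-\frac{\lambda_1}{\Delta}(\cos x-\cos3x)
=-\frac{4\lambda_1}{\Delta}\sin^2x\cos x,\qquad
\theta=-\sin\omega\,\sin x\,B(x).
\]
Both vanish at $s=0$, and $\theta$ vanishes nowhere else because $N$ is odd. Define
$z=(I-\gamma U)h/(\gamma'\tanh\theta)$ for $s\ne0$, and $z(0)=0$. Then $z$ is an odd
function and
\[
z(s)=Z\Bigl\{\frac{\sin x\cos x}{B(x)}+O(1/H)\Bigr\},\qquad
Z=\frac{4\lambda_1}{\gamma'\Delta\sin\omega}\asymp R/C.
\]

Set $d(s)=\sum_{i=0}^{N-1}(-1)^iz(s-i)$. Since $N$ is odd,
$d(s)+d(s-1)=2z(s)$ and $\sum_sd(s)=\sum_sz(s)=0$. The function
$\sin x\cos x/B(x)$ is bounded and Lipschitz with absolute constants, so pairing
consecutive terms gives $\|d\|=O(R/C)$. Define $\psi(0)=0$ and
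$\psi(s+1)-\psi(s)=d(s)$. Then $D\psi=z$, which proves \eqref{eq:psi}.

It remains to compare sizes. We have
\[
|\psi(s)-\gamma'\psi(s+a)|\le\{1+(1-\gamma')N\}\|d\|=O(R/C),
\]
while $\log\cosh\theta$ and $(I-\gamma U)h$ tend to zero uniformly. The function
$Dh$ is a combination of $\sin x$ and $\sin3x$ with coefficients of order $R/C$, so
$\|Dh\|\asymp R/C$ by orthogonality. For a sufficiently large absolute $C$, both
rewards therefore take values in $[0,R]$, and $\|r_+-r_-\|\asymp R/C$.
\end{proof}

\section{Reward Recovery}

\subsection{Proof of Lemma~\ref{lem:kl}}
\begin{proof}
Assume $M:=H\|k\|>0$. Let $\phi$ be the soft value of $r+k$ minus that of $r$, both
under $P'$, and put $q=k+\gamma P'\phi$. Bellman contraction gives
$\|\phi\|\le M$, and hence $\|q\|\le M$. Since $\log(\mu/\mu_r)=q-\phi$,
\[
\mu e^{-q}=e^{-\phi},\qquad\KL(\mu\|\mu_r)=\mu q-\phi.
\]
Define
\[
\Psi(x)=M\coth M-x-\frac M{\sinh M}e^{-x}.
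\]
The preceding identities give $\Psi(\phi)-\mu\Psi(q)=\KL(\mu\|\mu_r)$. The function
$\Psi$ is concave and vanishes at $\pm M$, so it is nonnegative on $[-M,M]$. Writing
$q=(1-\gamma)Hk+\gamma P'\phi$, we obtain $\Psi(q)\ge\gamma P'\Psi(\phi)$. Thus
\[
G'_\mu\KL(\mu\|\mu_r)\le\Psi(\phi)\le\max\Psi
=(M\coth M-1)+\log\frac{\sinh M}M\le\frac{M^2}3+\frac{M^2}6.
\]
This is the first claim. Pinsker's inequality and Cauchy--Schwarz then give
\[
G'_\mu\TV(\mu,\mu_r)\le\bigl\{\tfrac H2\,G'_\mu\KL(\mu\|\mu_r)\bigr\}^{1/2}
\le\tfrac12\sqrt H\,M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Let $V^\star$ be the soft value of $r^\star$ under $P$, so that
$\|V^\star\|\le H(R+\log|\mathcal A|)$. Put $h_0=-V^\star$ and
$h_j=-\mu_j\hat Q_j-V^\star$ for $j\ge1$. The initialization, the evaluation
equation, and \eqref{eq:soft} give, for every $j\ge0$,
\begin{equation}\label{eq:decomp}
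\hat r_j=r^\star+d_j+h_j-\gamma Ph_j,\qquad\|d_j\|\le\xi_u+\xi_Q.
\end{equation}
Under $P'$, the policy $\mu_j$ is exactly soft-optimal for the reward
$\widetilde Q_j-\gamma P'\LSE\widetilde Q_j$, which is within $\xi_{\mathrm{plan}}$
of $\hat r_{j-1}$. Subtracting $h_{j-1}-\gamma P'h_{j-1}$ does not change this
policy. Hence $\mu_j=\mu_{r^\star+k_j}$ for some $k_j$ with
$\|k_j\|\le2\eps\|h_{j-1}\|+\xi$.

Apply $\mu_j$ to \eqref{eq:decomp}, using $\mu_j\hat r_j=\hat g$ and
$\mu^\star r^\star=g$:
\begin{equation}\label{eq:hj}
(I-\gamma\mu_jP)h_j=\hat g-g-\mu_jd_j+(\mu^\star-\mu_j)r^\star.
\end{equation}
The last term is at most $R\,\TV(\mu_j,\mu^\star)$ in absolute value. By
\eqref{eq:resolvent} and Lemma~\ref{lem:kl},
\[
\|h_j\|\le H\xi+\Gamma\|k_j\|\le\kappa\|h_{j-1}\|+(H+\Gamma)\xi.
\]
Iterate this inequality and use $\|\hat r_J-r^\star\|\le\xi+2\|h_J\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
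\begin{proof}
The upper bound is Theorem~\ref{thm:alg} with $J=1$ and $\xi=0$.

For the lower bound, use the path $X$ and the notation of
Appendix~\ref{app:threshold}, with $L=\lceil\sqrt H\rceil$, $b=R/4$, and
$\beta=\gamma(1-2\eps)$. Add absorbing states $\top$ and $\bot$ with rewards $R$ and
$0$. Add also a state $*$ with reward $R/2$, whose two actions lead to $0$ and $L$
under both kernels. For $x\in X$, set
\begin{align*}
r^\star(x,a)&=\tfrac R2+(1-\beta)bx-\beta b\,a\,\iota(x),\\
P(\cdot\mid x,a)&=(1-2\eps)\delta_{x\oplus a}+\eps(\delta_\top+\delta_\bot),\\
P'(\cdot\mid x,a)&=P(\cdot\mid x,a)+\eps\,\sigma(x)(\delta_\top-\delta_\bot),
\end{align*}
where $t=c_0\eps H^{3/2}$ and
\[
\sigma(x)=\frac{(1-\beta)tx-\log\cosh(\beta t\,\iota(x))}{\gamma\eps HR}.
\]
Since $\eps\le H^{-2}$, we have $|\sigma|\le\{c_0+c_0^2/2+o(1)\}/R$. Thus $P'$ is a
valid kernel with shift at most $\eps$ if $c_0=c_0(R)>0$ is small. On $X$, the
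reward is within $R/4+o(1)$ of $R/2$.

Let $V=H(R/2+\log2)+W$, where $W(x)=bx$ and $W(\top)=-W(\bot)=HR/2$. Substituting
$V$ into \eqref{eq:soft} shows that $\pi$ is uniform away from $*$. Now add $tx$ to
$V$ on $X$ and substitute under $P'$. By the definition of $\sigma$, this shows that
$\mu^\star(a\mid x)\propto e^{\beta ta\iota(x)}$.

By \eqref{eq:decomp} and \eqref{eq:hj}, $r^{\mathrm{fus}}=r^\star+h-\gamma Ph$ with
$h=G_\pi(\mu^\star-\pi)r^\star$. This function vanishes at $\top$ and $\bot$, and on
$X$ it equals $-\beta b\tanh(\beta t)\,G_\beta\iota$. Hence $h(L)=0$ and
\[
|h(0)|=\frac{\beta b\tanh(\beta t)}{1-\beta}
\Bigl(1-\frac1{\cosh(\omega L)}\Bigr)\asymp\eps H^{5/2}.
\]
The errors of $r^{\mathrm{fus}}$ for the two actions at $*$ differ by
$\gamma|h(0)|$, so one of them is at least $\gamma|h(0)|/2$ in absolute value.

Finally, let $\eps\le cH^{-5/2}$ with $c=c(R)$ small. The upper bound gives
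$\|r^{\mathrm{fus}}-r^\star\|\le R/5$, and the two rewards agree at $\top$ and
$\bot$. Thus $r^{\mathrm{fus}}$ takes values in $[0,R]$. The reward $r^\star$ with
auxiliary kernel $P'$ and the reward $r^{\mathrm{fus}}$ with auxiliary kernel $P$
produce the same $(P,\pi,g)$. Any estimator has error at least
$\frac12\|r^{\mathrm{fus}}-r^\star\|$ on one of these two problems, in expectation
if it is randomized.
\end{proof}

\end{document}
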